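# Best near-interpolation by curves: the complexity of free data sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given points $z_i\in\mathbb R^d$ and tolerances $\varepsilon_i\ge0$, a best near-interpolant with free data sites minimizes $\int_0^1|f^{(m)}|^2$ among the curves that pass, in order, within $\varepsilon_i$ of $z_i$. For each fixed $m\ge2$ and $d\ge2$, and for rational data written in binary, we prove that comparing the minimum with a given number is NP-hard. For $m=2$ the proof uses tolerances of very different sizes. For $m\ge3$ all tolerances may be zero. In that case, unless P = NP, no polynomial-time method finds the spacing of the optimal sites even within a factor $2^{L^{1-\vartheta}}$, where $L$ is the input length and $0<\vartheta<1$ is fixed. The hard data have exponentially fine features, and the results do not exclude approximating the minimal value to a fixed relative accuracy.

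## 1. Introduction

To fit a curve to a sequence of points, one must decide at which parameter values the points are to be met. The variational answer is to choose the values that give the smoothest curve. The purpose of this paper is to determine whether that choice can be computed efficiently.

Let $X:=L_2^{(m)}([0..1]\to\mathbb R^d)$, let $J(f):=\int|f^{(m)}|^2$, and let
$$\Delta_n^-:=\{t:0=t_1\le\dots\le t_n=1\}.$$
For **data** $z_i\in\mathbb R^d$ and **tolerances** $\varepsilon_i\ge0$, the problem of **best near-interpolation with free data sites** is

$$\underset{f\in X,\ t\in\Delta_n^-}{\text{minimize}}\ \{J(f):|f(t_i)-z_i|\le\varepsilon_i,\ i=1{:}n\}.\tag{B}$$

We denote its infimum by $E$. For positive tolerances this is problem (B) of Kersey [K99] with no constraints on derivatives, so hardness here implies hardness of his general problem. For zero tolerances it is the problem of **best interpolation by curves**.

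Kersey characterizes the solutions when the sites are fixed, but obtains only a necessary condition when they are free. We show that this difference lies in the problem itself. For every fixed $d\ge2$, we prove the following.

- For each $m\ge3$, deciding whether $E\le\Theta$ for a given rational $\Theta$ is NP-hard. This holds for zero tolerances and also for one common positive tolerance (Theorem 6.4).
- In the same setting, the spacings $t_{i+1}-t_i$ of an optimal parametrization cannot be approximated in polynomial time within a factor $2^{L^{1-\vartheta}}$, unless P = NP. There can also be $2^{n^c}$ local solutions with different values of $J$, where $c=c(m)>0$ (Theorem 6.4).
- For $m=2$, deciding whether $E\le\Theta$ is NP-hard when unequal positive tolerances are allowed (Theorem 7.7).

Consequently, unless NP = coNP, lower bounds on $E$ have in general no short, efficiently checkable proofs. For fixed sites, lower bounds are supplied by the Lagrange multipliers. The restriction $m\ge2$ is natural: for $m=1$, $\sqrt E$ is the length of a shortest polygon through the balls, which is the value of a convex program.

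The proof for $m\ge3$ has two parts. First, a tiny cluster of data points can force $f^{(m-1)}$ onto the union of two lines, so that interpolation alone imposes a binary choice (Section 5). Second, such choices interact through the free data sites, and the interaction can be made to equal the square of a prescribed signed sum (Sections 3 and 4). For $m=2$ the binary choice is made by discs instead (Section 7).

Best interpolation by curves goes back to Töpfer [T82]. Marin [M84] proved existence and uniqueness for $m=2$ and $d=1$, and Pinkus [P88] studied the scalar problem in $L_p$. Existence for curves is treated in [SS89] and [K01], and uniqueness for cubic curves in [S97]. Explicit rules for choosing the sites are compared in [L89].

For $m=3$ and $m=4$, apart from end conditions, best interpolation is the time allocation problem for minimum-jerk and minimum-snap trajectories, which is usually treated by descent methods [MK11], [BCS21]. For a related problem with obstacles, global convergence is obtained in [A26] by starting from a search over a fine grid.

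Known hardness results for path problems draw their choices from obstacles [CR87], nonconvex targets [DELM03], or a graph of routes [MUPT21]. In (B) there are no obstacles, the targets are points or balls, and their order is given. We know of no earlier hardness result for it. The use of exponentially fine geometry follows [CR87], and writing a partition problem as a quadratic form in signs is standard.

## 2. Additional notation

It suffices to take $d=2$. If the data lie in a plane in $\mathbb R^d$, then orthogonal projection onto that plane preserves feasibility and the sites, and does not increase $J$.

We reduce from PARTITION, which is NP-complete [Ka72]: given positive integers $a_1,\dots,a_N$, decide whether
$$S(\sigma):=\sum_k\sigma_ka_k$$
vanishes for some $\sigma\in\{\pm1\}^N$. Appending two copies of $1+\sum a_k$ does not change the answer, so we may assume that $N$ exceeds any given constant.

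The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $m$. Put
$$W:=2^N\sum_ka_k,$$
and write $O^*(x)$ for a quantity of modulus at most $W^Cx$. The small parameter $\eta$ is a fixed negative integer power of $W$. Its exponent is chosen after all the exponents hidden in $O^*$, so that $O^*(\eta^{1/4})$ is as small as we please. "Computable" means rational and computable in time polynomial in $\log W$.

It is convenient to allow parameter intervals of any length $T>0$. For a rational constant $\nu>0$ specified later, put
$$F(f):=J(f)+(2m-1)\nu T,$$
and let $F^*$ be the infimum of $F$ over all feasible curves, sites and lengths. Stretching a curve from $[0..1]$ to length $T$ multiplies $J$ by $T^{1-2m}$. Minimizing over $T$ gives

$$F^*=2m\nu\,(E/\nu)^{1/(2m)}.\tag{2.1}$$

Hence a positive rational threshold for $F^*$ gives a rational threshold for $E$. If $E>0$, each solution of (B), suitably stretched, minimizes $F$.

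## 3. A perturbation lemma

Both reductions lead to functions of the form $\Phi+\eta^2\Psi_\sigma$ on a real Hilbert space. We identify linear functionals with their representers. Suppose that a number $\psi$ and functionals $g_0,\dots,g_N$, all $O^*(1)$, are given, and put $g_\sigma:=g_0+\sum_{k\ge1}\sigma_kg_k$. The hypotheses, for $\|v\|\le\eta^{1/2}$, are

$$\Phi(v)=\|v\|^2+O^*(\|v\|^{5/2}),\tag{3.1}$$

$$\Psi_\sigma(v)=\psi+\frac{\eta^2}2\sum_{k\ge1}\sigma_k\langle g_0,g_k\rangle+g_\sigma(v)+O^*(\|v\|^{3/2}+\eta^3).\tag{3.2}$$

**Lemma 3.3.** *Assume (3.1) and (3.2), and let*
$$V(\sigma):=\eta^2\psi-\frac{\eta^4}4\sum_{k=0}^N\|g_k\|^2-\frac{\eta^4}4\sum_{\substack{k,l\ge1\\k\ne l}}\sigma_k\sigma_l\langle g_k,g_l\rangle .$$
*Then $\Phi+\eta^2\Psi_\sigma\ge V(\sigma)-O^*(\eta^5)$ on the ball $\|v\|\le\eta^{1/2}$. At $v_\sigma:=-\eta^2g_\sigma/2$ its value is $V(\sigma)+O^*(\eta^5)$.*

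**Proof:** Completing the square and using $\eta^2\|v\|^{3/2}\le\|v\|^{5/2}+\eta^5$, we get
$$\Phi(v)+\eta^2\Psi_\sigma(v)=V(\sigma)+\|v-v_\sigma\|^2+O^*(\|v\|^{5/2}+\eta^5).$$
Since $v_\sigma=O^*(\eta^2)$, we have $\|v\|^{5/2}\le C\eta^{1/4}\|v-v_\sigma\|^2+O^*(\eta^5)$ on the ball. Both assertions follow. □

## 4. A model problem

In Sections 4–6, $m\ge3$ and $r:=m-1$. Let
$$A:=\binom m2,\quad B:=\binom r2,\quad M:=2m-1,\quad G:=B+M=\binom{m+1}2,$$
$$D:=\frac{(2r)!}{r!},\qquad \nu:=\frac{4GB}M .$$
We say that $f$ has the **jet** $(p,w)$ at $\tau$ if
$$f(\tau)=p,\qquad f^{(k)}(\tau)=0\ \ (k=1{:}r{-}1),\qquad f^{(r)}(\tau)=w.$$
It has this jet **up to** $\rho$ if each equation holds with error at most $\rho$.

**Lemma 4.1.** *Let a scalar function $f$ on $[0..h]$ have the jets $(p,u)$ at $0$ and $(p+b/D,(-1)^mu')$ at $h$. Then $J(f)$ is at least*
$$\mathcal E(u,u',b,h):=h^{-1}\big[A(u-u')^2+B(u+u')^2+M(u+u'-bh^{-r})^2\big],$$
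*with equality for the Hermite interpolant of order $2m$.*

**Proof:** By scaling, take $h=1$. Let $P_j$ be the Legendre polynomials on $[0..1]$ with $P_j(1)=1$. Then $\int P_j^2=1/(2j+1)$ and $P_r^{(r)}=D$. Integration by parts gives
$$(-1)^m\int_0^1f^{(m)}P_j=\begin{cases}u'-(-1)^{m-j}u,&j<r,\\u'+u-b,&j=r.\end{cases}$$
Now apply Bessel's inequality. It is an equality when $f^{(m)}$ has degree at most $r$. □

The model has nodes $i=0{:}3N$. The nodes $3k-2$, $k=1{:}N$, are called **switches**, and we set $\theta_{3k-2}:=\sigma_k$. The other $\theta_i$, and numbers $b_i$, will be chosen independently of $\sigma$. Define
$$p_0:=(0,\eta),\qquad p_i:=p_{i-1}+(-1)^{m(i-1)}D^{-1}(2G/M,\ \eta b_i).$$
A **model curve of type $\sigma$** has, at times $\tau_0<\dots<\tau_{3N}$, the jets $(p_i,w_i)$ with

$$w_i=(-1)^{mi}u_i\,(1,\eta\theta_i),\qquad u_i\in\mathbb R.\tag{4.2}$$

Write $h_i:=\tau_i-\tau_{i-1}=1+\zeta_i$, $u_i=1+\xi_i$ and $v:=(\xi,\zeta)$. By Lemma 4.1, the least value of $F$ over model curves with given $v$ is

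$$F_0+\Phi(v)+\eta^2\Psi_\sigma(v).\tag{4.3}$$

Here $F_0:=6m\nu N$, and
$$\Phi:=\sum_i\phi(u_{i-1},u_i,h_i),\qquad\Psi_\sigma:=\sum_i\mathcal E(\theta_{i-1}u_{i-1},\theta_iu_i,b_i,h_i)\ge0,$$
$$\phi(u,u',h):=\frac{A(u-u')^2+G(u+u'-2h^{-r})^2}h+\nu(h^{-M}+Mh-2m).$$
The first two terms of (4.3) account for the first coordinate and the length of the interval. They remain a lower bound for $F$ whatever the second coordinates of the $w_i$ are.

The function $\phi$ is nonnegative and has compact sublevel sets. It vanishes only at $(1,1,1)$, where its Hessian is positive definite. Let $\|v\|^2$ be the quadratic Taylor term of $\Phi$:
$$\|v\|^2=\sum_i\Big[A(\xi_i-\xi_{i-1})^2+G(\xi_{i-1}+\xi_i+2r\zeta_i)^2+mM\nu\zeta_i^2\Big].$$
Then (3.1) holds, and

$$\Phi(v)\ge c\min(1,\|v\|^2).\tag{4.4}$$

In particular, there is a constant $c_0\in(0..1]$ such that $\Phi\ge2c_0$ whenever some $u_i=0$.

**Proposition 4.5.** *There are computable $\theta_i,b_i=O^*(1)$ such that (3.2) holds and*
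$$V(\sigma)=V_0+\eta^4S(\sigma)^2,$$
*with $V_0=O^*(\eta^2)$ computable. Moreover, the second coordinate of $p_{3k}$ is $(-1)^k\eta+O^*(\eta^3)$.*

**Proof:** Let $i=3k-2$, and take $b_i:=m\theta_{i-1}/M$ and $b_{i+1}:=m\theta_{i+1}/M$. Since $\sigma_k^2=1$ and $G-A=m$, the part of $\Psi_\sigma$ that depends on $\sigma_k$ is
$$2m\sigma_ku_i\Big[\theta_{i-1}\Big(\frac{u_{i-1}}{h_i}-h_i^{-m}\Big)+\theta_{i+1}\Big(\frac{u_{i+1}}{h_{i+1}}-h_{i+1}^{-m}\Big)\Big].$$
It vanishes at $v=0$. Its derivative there is $\sigma_kg_k$, where
$$g_k(v):=2m\big[\theta_{i-1}(\xi_{i-1}+r\zeta_i)+\theta_{i+1}(\xi_{i+1}+r\zeta_{i+1})\big].$$

To compute inner products, put $\lambda:=1/(m^2-2)$ and $\hat\zeta_j:=\zeta_j+\lambda(\xi_{j-1}+\xi_j)$. Then
$$\|v\|^2=\sum_j\Big[A(\xi_j-\xi_{j-1})^2+K(\xi_j+\xi_{j-1})^2+\frac{2rG}\lambda\hat\zeta_j^2\Big],$$
where $K:=G(1-2r\lambda)=A-m\lambda$ lies in $(0..A)$.

The matrix of the part in $\xi$ is tridiagonal and positive definite. For $j\le j'$, its inverse has the entries $P_jP'_{j'}$, where $P$ and $P'$ are independent solutions of
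$$\xi_{j-1}+\xi_{j+1}=2\chi\xi_j,\qquad\chi:=\frac{A+K}{A-K}>1.$$
Explicitly, $P_j$ is the $j$th Chebyshev polynomial at $\chi$, and $P'_j$ is a constant multiple of $P_{3N-j}$.

In the new variables, $g_k$ is a combination of $\hat\zeta_i$ and $\hat\zeta_{i+1}$ plus
$$\hat g_k(\xi):=2m\sum_\pm\theta_{i\pm1}\big((1-r\lambda)\xi_{i\pm1}-r\lambda\xi_i\big).$$
Different switches involve disjoint sets of variables. Therefore
$$\langle g_k,g_l\rangle=\hat g_k(P)\,\hat g_l(P')\qquad(1\le k<l).$$

Choose $\theta_{i-1}$ and $\theta_{i+1}$ so that
$$\hat g_k(P)=2a_k,\qquad\hat g_k(P')=-2a_k.$$
This linear system is nonsingular. Otherwise a nonzero solution of the recurrence would satisfy $\xi_{i\pm1}=\frac{r\lambda}{1-r\lambda}\xi_i$. Since $0<r\lambda<1/2$ and $\chi>1$, this forces $\xi_i=\xi_{i\pm1}=0$, a contradiction. The entries of the system are rationals with numerators and denominators $O^*(1)$, so $\theta_{i\pm1}=O^*(1)$. We now have $\langle g_k,g_l\rangle=-4a_ka_l$ for $k\ne l$.

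Set $\theta_{3N}:=0$, and choose $b_{3k}$ so that $p_{3k}$ has second coordinate $(-1)^k\eta$. Let $g_0$ be the derivative at $0$ of the part of $\Psi_\sigma$ that is independent of $\sigma$.

Finally, subtract $\eta^2\langle g_0,g_k\rangle/(4M)$ from $b_{3k-1}$ for each $k$. This changes $\Psi_\sigma$ by
$$\frac{\eta^2}2\sum_k\sigma_k\langle g_0,g_k\rangle+\text{const}+O^*(\eta^2\|v\|),$$
with a constant independent of $\sigma$. It moves the $p_i$ by $O^*(\eta^3)$. Thus (3.2) holds, and the formula for $V$ follows from its definition. □

## 5. Clusters of data points

We next impose the jets (4.2) by data points alone. Let
$$R:=N^{2m+6},\qquad\kappa:=\frac1{32r^2},\qquad\alpha:=\delta^{\,r-\frac12+\frac1{8r}},$$
where $\delta$ is an integer power of $2^{-64r^2}$ that is at most a sufficiently high fixed power of $\eta$.

Write $x\lesssim y$ if $|x|\le\eta^{-C}y$, and call $x$ **negligible** if $x\lesssim\delta^c$. By the choice of $\delta$, negligible quantities can be made smaller than any fixed power of $\eta$.

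Let $e,e'$ be a basis of $\mathbb R^2$ whose matrix and inverse matrix are $\lesssim1$. The **cluster** at $p$ with directions $e,e'$ is the sequence
$$p+j\alpha\,e+j^r\delta^re',\qquad j=0{:}R.$$
A curve can follow the polynomial arc through these points quickly, with $f^{(r)}$ parallel to $e'$. It can also pass more slowly and treat the points as collinear, with $f^{(r)}$ parallel to $e$. The exponent in $\alpha$ makes both ways cheap while excluding the directions in between.

For sites $t_0\le\dots\le t_R$, a **run** is a subsequence $t_j,\dots,t_{j+r^3}$, and its length is $t_{j+r^3}-t_j$. A run is **short** if its length is at most $\delta^{1-2\kappa}$, and **long** if its length is at least $\delta^{1-\kappa}$. A run may be both.

**Lemma 5.1.** *Let $f$ meet the cluster within tolerance $\delta^m$. Assume that $F(f)=O(N)$ and that $f^{(k)}\lesssim1$ for $k=1{:}r$.*

*(i) If there is a short run, then at one of its sites $f$ has a jet $(p,w)$ with $w\in\mathbb Re'$, up to a negligible error. If that run is also long, one may take $w=0$.*

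*(ii) If there is no short run, then at some site $f$ has either a jet $(p,w)$ with $w\in\mathbb Re$, up to a negligible error, or the jet $(p,0)$, up to $O(N^{-m-2})$.*

**Proof:** Write $f=p+xe+ye'$. Then $J(x),J(y)\lesssim1$. At the sites, $x\lesssim\alpha$ and $y\lesssim\delta^r\le\alpha$, so $f-p$ is negligible there.

(i) Let $\ell$ be the length of the short run. Let $P$ and $Q$ be the Taylor polynomials of degree $r$ of $x/\alpha$ and $y/\delta^r$ at its first site. On the run, the Taylor remainders of $x$ and $y$ are $\lesssim\ell^{r+1/2}$. Hence, at its sites,

$$P(t_j)-j\lesssim\beta,\qquad Q(t_j)-j^r\lesssim\beta,\qquad\beta:=\delta^{\frac12-(2r+1)\kappa}.\tag{5.2}$$

The polynomial $P$ has at most $r$ intervals of monotonicity. One of them contains $r^2+1$ consecutive sites of the run. Let these span $[\tau..\tau+h]$, and from now on regard $P$ and $Q$ as polynomials in $s=(t-\tau)/h$.

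By monotonicity, the oscillation of $P$ on $[0..1]$ is at most $r^2+1$. Markov's inequality then shows that these $r^2+1$ sites are at least $c$ apart in the variable $s$. The polynomial $P^r-Q$ has degree at most $r^2$ and is $\lesssim\beta$ at these sites, so all its coefficients are $\lesssim\beta$. In particular, the coefficients of $P$ and $Q$ are $\lesssim1$, and

$$\text{the coefficients of $P^r$ of degree greater than $r$ are }\lesssim\beta.\tag{5.3}$$

Write $P=\sum_k\pi_ks^k$, and let $\pi^*:=\max_{k\ge2}|\pi_k|$. The coefficient of $s^{kr}$ in $P^r$ is $\pi_k^r$ plus terms containing some $\pi_i$ with $i>k$. By (5.3) and descending induction on $k\ge2$, $\pi^*$ is negligible. Since $P(1)-P(0)$ is close to $r^2\ge4$, it follows that $\pi_1\ge1$.

We can now sharpen the bound on $\pi^*$. For $k=2{:}r$, the coefficient of $s^{r-1+k}$ in $P^r$ differs from $r\pi_1^{r-1}\pi_k$ by
$$\lesssim\sum_{i>k}|\pi_i|+(\pi^*)^2 .$$
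A second descending induction gives $\pi^*\lesssim\beta+(\pi^*)^2$. Since $\pi^*$ is negligible, $\pi^*\lesssim\beta$.

The coefficient $q$ of $s^r$ in $Q$ differs negligibly from $\pi_1^r$, so $q\ge1/2$. At the first site of the run, $y^{(r)}=r!\,q\,(\delta/h)^r$. This is $\lesssim1$ by hypothesis, so $\delta\lesssim h$. Consequently,
$$x^{(k)}(\tau),\ y^{(k)}(\tau)\lesssim\alpha\delta^{-k}+\ell^{1/2}\le\delta^{1/2}+\ell^{1/2}\qquad(k=1{:}r{-}1),$$
$$x^{(r)}(\tau)\lesssim\alpha\delta^{-r}\beta+\ell^{1/2}=\delta^{\frac1{8r}-(2r+1)\kappa}+\ell^{1/2}.$$
All these quantities are negligible, which proves the first assertion.

By (5.2), $Q\lesssim1$ at every site of the run. Its leading coefficient is at least $1/2$ and its other coefficients are $\lesssim1$. Hence $s\lesssim1$ at all these sites, that is, $\ell\lesssim h$. If the run is long, then $\delta/h\lesssim\delta^\kappa$, and $y^{(r)}(\tau)$ is negligible too.

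(ii) Suppose first that $t_{j+r^4}-t_j\le\delta^{1/2}$ for some $j$. This interval contains $r+1$ sites that are at least $\delta^{1-2\kappa}$ apart. Apply the mean value theorem for divided differences. For $k=1{:}r{-}1$, each of $x^{(k)}$ and $y^{(k)}$ is $\lesssim\alpha\delta^{-k}\le\delta^{1/2}$ somewhere in the interval, and $y^{(r)}\lesssim\delta^{2r\kappa}$ somewhere in it. These derivatives vary by $\lesssim\delta^{1/4}$ over the interval. This gives the first alternative.

Otherwise $t_{j+r^4}-t_j>\delta^{1/2}$ for all $j$. Since $T=O(N)$, some interval $[t_j..t_{j+r^5}]$ has length $O(N/R)$. It contains $r+1$ sites that are at least $\delta^{1/2}$ apart. For $k=1{:}r$, each Cartesian component of $f^{(k)}$ is therefore $\lesssim\alpha\delta^{-r/2}$, hence negligible, somewhere in this interval.

Since $J(f)=O(N)$, the Cauchy–Schwarz inequality gives $f^{(r)}=O(N/\sqrt R)=O(N^{-m-2})$ on the interval. Integration gives the same bound for the lower derivatives. □

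## 6. Hardness of problem (B) for $m\ge3$

The data consist of clusters at $p_0,\dots,p_{3N}$, in this order. At a switch $i$, take
$$e=(-1)^{mi}(1,\eta),\qquad e'=(-1)^{mi}(1,-\eta).$$
At every other node, take $e=(-1)^{mi}(1,0)$ and $e'=(0,1)$. The tolerances are either all $0$ or all $\delta^m$.

The **type** of a feasible curve with its sites is the sequence $\sigma$ with $\sigma_k=-1$ exactly when the cluster at the $k$th switch has a short run.

**Proposition 6.1.** *For each $\sigma$ there is an interpolant of type $\sigma$ with*
$$F\le F_0+V(\sigma)+O^*(\eta^5).$$

**Proof:** Start with the piecewise polynomial model curve that belongs to $v_\sigma$. It satisfies the bound by Lemma 3.3. We modify it near each $\tau_i$, which we shift to $0$. Let $\omega:=u_i/r!>0$, and let $\bar e\in\{e,e'\}$ be the direction of $w_i$.

First use a smooth cutoff at scale $\delta^{1/2}$ to make the curve equal to $p_i+\omega t^r\bar e$ for $|t|\le\delta^{1/2}$. This changes $f^{(m)}$ by $\lesssim1$ on an interval of length $O(\delta^{1/2})$. At the last node, continue the curve by this polynomial as far as the last site.

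If $\bar e=e'$, take the sites $t_j=j\delta\omega^{-1/r}$. Add $\alpha\omega^{1/r}(t/\delta)\,e$, multiplied by a fixed cutoff that equals $1$ near $0$ and is supported in $|t|\le1/4$. The added term has negligible energy, because $\alpha/\delta\le\delta^{1/2}$. All runs are short.

If $\bar e=e$, take $t_j=(j\alpha/\omega)^{1/r}$. The smallest gap $g$ between these sites satisfies $\alpha^{1/r}\lesssim g$. Since $\alpha^{1/r}\ge\delta^{1-1/(4r)}$, no run is short. Add disjoint smooth bumps of width $g$, centered at the $t_j$, with values $j^r\delta^re'$ there. Their energy is
$$\lesssim\delta^{2r}\alpha^{-(2r+1)/r}=\delta^{(2r-1)/(8r^2)}.$$

In both cases the sites lie in $[0..\delta^{1/2}]$ and the cluster is interpolated exactly. The total change in $F$ is negligible. □

**Proposition 6.2.** *Let $f$ be feasible, of type $\sigma$, with $F(f)\le F_0+c_0$. Then $f^{(k)}\lesssim1$ for $k=0{:}r$, the length satisfies $c\le T\le CN$, no run is both short and long, and*
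$$F(f)\ge F_0+V(\sigma)-O^*(\eta^5).$$

**Proof:** We have $J(f),T=O(N)$. Let $f=(f_1,f_2)$. By Proposition 4.5, both $f_2$ and $f_2+\eta^2f_1$ alternate in sign at the first sites of the clusters $0,3,\dots,3N$. Each therefore has at least $m$ zeros. By Rolle's theorem, their derivatives of order at most $r$ all vanish somewhere, and so are $O^*(1)$ everywhere. Hence $f^{(k)}\lesssim1$, and Lemma 5.1 applies.

In each cluster choose any site $\tau_i$ and jet $(p_i,w_i)$ supplied by that lemma. Let $\rho=O(N^{-m-2})$ be the largest error. Define $u_i$ by the first coordinate of (4.2), and put $h_i:=\tau_i-\tau_{i-1}$.

We first bound $h_i$ from below. Suppose that $h_i\le1$. Since $r\ge2$, the derivative $f^{(r-1)}$ is $O(\rho)$ at both ends of $[\tau_{i-1}..\tau_i]$. Thus $f^{(r)}=O(\rho/h_i+\sqrt{Nh_i})$ on this interval, and Taylor's formula gives
$$c\le|p_i-p_{i-1}|=O(\rho+\sqrt N\,h_i^{r+1/2}).$$
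It follows that $h_i\ge c/N$ for all $i$, and hence $T\ge c$.

Now add to $f$ the piecewise Hermite polynomial of order $2m$ that makes the chosen jets exact. Its energy is $O(\rho^2N^{2m})$. The resulting curve $\hat f$ on $[\tau_0..\tau_{3N}]$ therefore satisfies

$$F_0+\Phi(v)\le F(\hat f)\le F(f)+O(\rho N^{m+1}).\tag{6.3}$$

The last term is $O(1/N)$, so $\Phi(v)<2c_0$ and no $u_i$ is zero.

This holds for every choice allowed by Lemma 5.1. It thus excludes a run that is both short and long, a short run at a node other than a switch, and the second alternative in (ii). Hence $\rho$ is negligible, and $\hat f$ is a model curve of type $\sigma$.

If $\|v\|\le\eta^{1/2}$, the lower bound follows from (4.3), (6.3) and Lemma 3.3. Otherwise it follows from (4.4), since then $\Phi(v)\ge c\eta>V(\sigma)$. □

**Theorem 6.4.** *Fix $m\ge3$ and $d\ge2$. The following statements hold for rational data with zero tolerances, and also with one common positive rational tolerance that is part of the input.*

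*(i) It is NP-hard to decide whether $E\le\Theta$ for a given rational $\Theta$, even on data for which (B) has a solution.*

*(ii) Fix $0<\vartheta<1$, and let $L$ be the length of the input in bits. Unless P = NP, there is no polynomial-time algorithm that, whenever (B) has a solution, finds the spacings $t_{i+1}-t_i$ of some solution, each within a factor $2^{L^{1-\vartheta}}$.*

*(iii) For every large $N$ there are $O(N^{2m+7})$ data points for which (B) has at least $2^{N-1}$ local solutions with pairwise different values of $J$.*

**Proof:** Consider the feasible curves and sites with $F\le F_0+c_0$. By Proposition 6.2, their lengths lie in a compact subset of $(0..\infty)$, and their rescalings to $[0..1]$ are bounded in $X$. So every sequence of them has a subsequence along which the lengths and sites converge and the curves converge weakly and uniformly. The limit is feasible, and $F$ is lower semicontinuous along the subsequence.

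No run has length in $[\delta^{1-\kappa}..\delta^{1-2\kappa}]$, so the type is a locally constant function of the sites on this set. Hence, by Propositions 6.1 and 6.2, $F$ attains a minimum within each type $\sigma$, and this minimum is

$$F_0+V_0+\eta^4S(\sigma)^2+O^*(\eta^5).\tag{6.5}$$

(i) The least of these minima is $F^*$, so (B) has a solution. Since $S(\sigma)$ is an integer, $F^*\le F_0+V_0+\eta^4/2$ if and only if some $S(\sigma)$ vanishes. Take $\log(1/\delta)=O(\log W)$. Then the data are computable, and by (2.1) so is the threshold for $E$.

(ii) Stretch the solution whose spacings are approximated so that it minimizes $F$. By (6.5), its type minimizes $|S(\sigma)|$. Each of its runs has length below $\delta^{1-\kappa}$ or above $\delta^{1-2\kappa}$, and the stretching factor lies between $c$ and $CN$. If the spacings are known within a factor $\delta^{-\kappa/4}$, we can therefore find the type by comparing their sum over each run with $\delta^{1-3\kappa/2}$. This solves PARTITION.

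Now $L\le\Pi\log_2(1/\delta)$, where $\Pi\ge1$ is polynomial in $\log W$ and independent of $\delta$. We are free to decrease $\delta$ until $\log_2(1/\delta)\ge(4\Pi/\kappa)^{1/\vartheta}$. The data remain computable, and $2^{L^{1-\vartheta}}\le\delta^{-\kappa/4}$.

(iii) The minimizer within each type is a local minimizer of $F$, because the type is locally constant. Its rescaling to $[0..1]$ is a local solution of (B). Its length is optimal for that curve, so its values of $F$ and of the rescaled $J$ are related as in (2.1). For $a_k=2^k$, the integer $S(\sigma)^2$ takes $2^{N-1}$ different values, and (6.5) finishes the proof. □

## 7. Hardness of problem (B) for cubic curves

Let $m=2$ and $\nu=12$, so that $F=J+36T$. Letters introduced in Sections 4–6 are now free for other uses. The curves in this section are nearly horizontal, and each binary choice is the end at which the curve touches a short segment that lies above it.

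We begin with the first coordinate. Let $x_0(t):=3t^2-t^3$ on $[0..1]$, continued linearly for $t\ge1$. Let $H$ be the space of functions $\xi$ on $[0..\infty)$ with $\xi(0)=\xi'(0)=0$ and $\xi''\in L_2$. Let $T(\xi)\le\infty$ be the first time at which $x_0+\xi=2$, and put

$$\Phi(\xi):=\int_0^\infty(x_0''+\xi'')^2+36\,T(\xi)-48,\qquad\|\xi\|^2:=\int_0^\infty(\xi'')^2+4\xi(1)\xi'(1).\tag{7.1}$$

**Lemma 7.2.** *The norm $\|\xi\|$ is a Hilbert norm equivalent to $\|\xi''\|_{L_2}$, and $\Phi$ satisfies (3.1) and (4.4). For $0\le s\le t\le1$, the reproducing kernel of $H$ agrees with a bicubic polynomial $K(s,t)$ with rational coefficients. This polynomial satisfies $K(0,t)=0$ and $K(2,0)=-4/3$.*

**Proof:** Let $c_1,c_2$ be the coefficients of $\xi''$ along the orthonormal functions $1$ and $\sqrt3(1-2t)$ on $[0..1]$. Then
$$4\xi(1)\xi'(1)=2c_1^2+2c_1c_2/\sqrt3\ge-c_2^2/6,$$
which gives the equivalence of the norms.

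We have $\int(x_0'')^2=12$ and $2\int x_0''\xi''=12\xi(1)$. Since $x_0'(1)=3$ and $x_0''(1)=0$, for small $\xi$
$$T(\xi)=1-\xi(1)/3+\xi(1)\xi'(1)/9+O(\|\xi\|^{5/2}).$$
This proves (3.1).

For $T=T(\xi)<\infty$, let $x_T:=x_0(\cdot/T)$. The function $x_0+\xi-x_T$ vanishes doubly at $0$ and also vanishes at $T$, so its second derivative is orthogonal to $x_T''$. Hence
$$\Phi(\xi)=\int\big((x_0+\xi-x_T)''\big)^2+(12T^{-3}+36T-48).$$
Since $\|x_T-x_0\|=O(|T-1|)$ near $T=1$, this proves (4.4).

The kernel for $\int(\xi'')^2$ is $s^2(3t-s)/6$ for $s\le t$. The extra term in (7.1) changes it by a rational bilinear expression in the representers of $\xi(1)$ and $\xi'(1)$. On $[0..1]$ these are $s^2(3-s)/6$ and $s^2/2$. Both vanish at $0$, which gives the stated values of $K$. □

Let $h:=1/(8N)$ and $\tau_j:=1/4+jh$ for $j=1{:}2N$. The $k$th **cell** is $[\tau_{2k-1}..\tau_{2k}]$. In it we mark the points
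$$s_k^+:=\tau_{2k-1}+h/5,\qquad s_k^-:=\tau_{2k-1}+h/2.$$
Let $I_k$ denote cubic Hermite interpolation at the ends of the cell. With $\Gamma:=192/h^3$, $w_+:=(5/4)^3$ and $w_-:=1$, put
$$R_k\varphi:=w_+(\varphi-I_k\varphi)(s_k^+)-w_-(\varphi-I_k\varphi)(s_k^-).$$

**Lemma 7.3.** *There are computable cubics $q_k=(t-s_k^+)(t-s_k^-)\ell_k(t)$, with coefficients $O^*(1)$ and with $\ell_k\ge c$ on the $k$th cell, such that the functionals*
$$\hat g_k(\xi):=\Gamma R_k(q_k'\xi/x_0')$$
*satisfy $\langle\hat g_k,\hat g_l\rangle=-4a_ka_l$ for $k\ne l$.*

**Proof:** On the cells, $x_0'=3t(2-t)$, and $R_k$ annihilates cubics. For any cubic $\xi$, partial fractions therefore give $\hat g_k(\xi)=\alpha_k\xi(0)+\beta_k\xi(2)$, where
$$\alpha_k=\frac\Gamma6\,q_k'(0)\,R_k\Big(\frac1t\Big),\qquad\beta_k=\frac\Gamma6\,q_k'(2)\,R_k\Big(\frac1{2-t}\Big).$$
By Lemma 7.2, for $k<l$,
$$\langle\hat g_k,\hat g_l\rangle=\beta_k\big(-\tfrac43\alpha_l+K(2,2)\beta_l\big).$$
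It thus suffices to have, for a large integer constant $Z$,
$$\beta_k=a_k/Z,\qquad\alpha_k=\big(3Z^2+\tfrac34K(2,2)\big)\beta_k.$$

Let $\omega(t):=(t-\tau_{2k-1})^2(t-\tau_{2k})^2$. The error of Hermite interpolation of $1/t$ is $\omega(t)/(\omega(0)t)$, so
$$R_k\Big(\frac1t\Big)=\frac{h^4}{\omega(0)}\Big(\frac1{20s_k^+}-\frac1{16s_k^-}\Big).$$
For large $N$ this lies in $[-Ch^4..-ch^4]$. The same calculation applies to $1/(2-t)$. For large $Z$, the required derivatives therefore satisfy $q_k'(0)\le q_k'(2)\le-c$.

Let $\tau\in[\frac14..\frac12]$ be any point of the cell. Up to $O(h)$ in its matrix, the map $\ell_k\mapsto(q_k'(0),q_k'(2))$ is
$$\ell\mapsto\Big(-\tau\big(2\ell(\tau)-3\tau\ell'\big),\ (2-\tau)\big(2\ell(\tau)+3(2-\tau)\ell'\big)\Big).$$
It is therefore invertible with bounded inverse, and
$$4\ell_k(\tau)=-\frac{2-\tau}\tau q_k'(0)+\frac\tau{2-\tau}q_k'(2)+O(h|q_k'(0)|)\ge2|q_k'(0)|.\qquad\square$$

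We now turn to the second coordinate, which will be $\eta y$. For an end $\tau_j$ of the $k$th cell, put
$$X_j:=x_0(\tau_j),\qquad Y_j:=q_k(\tau_j),\qquad\theta_j:=q_k'(\tau_j)/x_0'(\tau_j).$$
Let $L_k$ be the affine function with
$$L_k(x_0(s_k^\pm))=(\gamma\pm\eta^2b_k)/w_\pm.$$
Here $\gamma$ is a small fixed power of $W$, chosen before $\eta$, and $b_k=O^*(1)$ is chosen below.

Let $x=x_0+\xi$ with $\|\xi\|\le\eta^{1/2}$. Then $x'\ge c$ on $[\frac18..\frac34]$. For $s\in[\frac14..\frac12]$, define $\tilde s$ in the former interval by $x(\tilde s)=x_0(s)$. Thus
$$\tilde s=s-\xi(s)/x_0'(s)+O(\|\xi\|^2).$$
Let $y_\xi$ be the piecewise cubic Hermite interpolant to

$$y(\tilde\tau_j)=Y_j,\qquad y'(\tilde\tau_j)=\theta_jx'(\tilde\tau_j),\qquad j=1{:}2N,\tag{7.4}$$

and let $U(\xi)$ be its energy.

A function that vanishes doubly at $a$ and $b$ and equals $1$ at $t\in(a..b)$ has energy at least
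$$\frac{3(b-a)^3}{(t-a)^3(b-t)^3},$$
with equality for a cubic spline. Let $\Omega_k(s,\xi)$ be this quantity for $a=\tilde\tau_{2k-1}$, $b=\tilde\tau_{2k}$ and $t=\tilde s$. Note that $\Omega_k(s_k^\pm,0)=\Gamma w_\pm^2$. Put
$$\rho_k(s,\xi):=\big(L_k(x_0(s))-y_\xi(\tilde s)\big)\,\Omega_k(s,\xi)^{1/2}.$$

Fix points $s_k\in[s_k^+..s_k^-]$. By orthogonality, the least energy of a function $y$ that satisfies (7.4) and $y(\tilde s_k)\ge L_k(x(\tilde s_k))$ for all $k$ is

$$U(\xi)+\sum_k\max\big(0,\rho_k(s_k,\xi)\big)^2.\tag{7.5}$$

Let $\Psi_\sigma(\xi)$ be its value for $s_k=s_k^{\sigma_k}$.

**Proposition 7.6.** *For suitable computable $\gamma$ and $b_k$, the minimum of (7.5) over the $s_k$ is $\min_\sigma\Psi_\sigma(\xi)$. Moreover, (3.2) holds, and there is a computable $V_0=O^*(\eta^2)$ with*
$$|V(\sigma)-V_0-\gamma^2\eta^4S(\sigma)^2|\le\gamma^2\eta^4/10.$$

**Proof:** The function $-q_k\,\Omega_k(\cdot,0)^{1/2}$ vanishes at $s_k^\pm$. Between these points it is at least $c$ times the distance to the nearer one. It differs from $\rho_k(\cdot,\xi)$ by $O^*(\gamma)+O^*(\eta^{1/2})$ in the $C^1$ norm. So, for small $\gamma$, $\rho_k(s,\xi)$ is at least its value at the nearer endpoint. The endpoint values are $\sqrt\Gamma\gamma+O^*(\eta^{1/2})>0$. This proves the first assertion.

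Take $b_k=0$ for the moment, and let $\varphi:=q_k'\xi/x_0'$. Since $\xi'$ is Hölder continuous with exponent $1/2$ and constant $O(\|\xi\|)$,
$$x'(\tilde\tau_j)=\big(x_0'+\xi'-x_0''\xi/x_0'\big)(\tau_j)+O(\|\xi\|^{3/2}).$$
It follows that, at each end $\tilde\tau_j$ of the displaced cell, $y_\xi-q_k$ has value $\varphi(\tau_j)$ and slope $\varphi'(\tau_j)$, up to $O^*(\|\xi\|^{3/2})$. Hence
$$y_\xi(\tilde s_k^\pm)=-(\varphi-I_k\varphi)(s_k^\pm)+O^*(\|\xi\|^{3/2}),$$
and so
$$\rho_k(s_k^\pm,\xi)^2=\Gamma\gamma^2+2\Gamma\gamma w_\pm(\varphi-I_k\varphi)(s_k^\pm)+\gamma^2\lambda_k^\pm(\xi)+O^*(\|\xi\|^{3/2}).$$
The linear functionals $\lambda_k^\pm=O^*(1)$ come from the expansion of $\Omega_k$ and do not depend on $\gamma$. Likewise, $U(\xi)$ is a constant plus a linear functional plus $O^*(\|\xi\|^{3/2})$.

Separating the parts that are even and odd in each $\sigma_k$, we obtain
$$\Psi_\sigma=\psi+g_\sigma(\xi)+O^*(\|\xi\|^{3/2}),\qquad g_k=\gamma\hat g_k+\tfrac12\gamma^2(\lambda_k^+-\lambda_k^-).$$
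By Lemma 7.3, $\langle g_k,g_l\rangle=-4\gamma^2a_ka_l+O^*(\gamma^3)$ for distinct $k,l\ge1$. Fix $\gamma$ so small that the moduli of these errors sum to less than $\gamma^2/10$.

Finally, set $b_k:=\langle g_0,g_k\rangle/(4\Gamma\gamma)$. This adds $\frac{\eta^2}2\sum\sigma_k\langle g_0,g_k\rangle+O^*(\eta^2\|\xi\|+\eta^4)$ to $\Psi_\sigma$, which gives (3.2).

Each of $g_0,\dots,g_N$ is a computable combination of values and slopes at rational points. Their inner products, and hence $b_k$ and $V_0$, are therefore computable from the kernel. □

**Theorem 7.7.** *Let $m=2$, and fix $d\ge2$. For rational data and positive rational tolerances, it is NP-hard to decide whether $E\le\Theta$ for a given rational $\Theta$.*

**Proof:** Let $\delta:=\eta^8$. The $j$th **pair** consists of the points
$$(X_j,\ \eta Y_j),\qquad(X_j+\delta,\ \eta(Y_j+\delta\theta_j)).$$
In coordinates $(x,\eta y)$, prescribe the following targets, in order:

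1. the half-planes $x\ge2$ and $x\le0$;
2. for each $k=1{:}N$, the pair $2k-1$, then the half-planes $x\ge x_0(s_k^+)$, $y\ge L_k(x)$ and $x\le x_0(s_k^-)$, and then the pair $2k$;
3. the half-plane $x\ge2$.

Give each point the tolerance $\delta^2$. Replace each half-plane by a computable disc, of radius $O(\delta^{-2})$, that lies within distance $\delta^2$ of the half-plane and contains all its points of norm at most $10$. We claim that

$$F^*=96+\min_\sigma V(\sigma)+O^*(\eta^5).\tag{7.8}$$

*Upper bound.* Take $\xi=v_\sigma$. Let $x=x_0+\xi$ on $[0..T(\xi)]$, and let $x(t)=x_0(-t)$ on $[-1..0]$. Let $y$ be the spline that attains $\Psi_\sigma(\xi)$, continued linearly on both sides.

The curve $(x,\eta y)$ meets the first point of each pair exactly, and it meets the three discs of the $k$th cell at $\tilde s_k^{\sigma_k}$. The function $y-Y_j-\theta_j(x-X_j)$ has a double zero at $\tilde\tau_j$. Its second derivative is $O^*(1)$, because $\xi$ is a combination of representers of values and slopes. When $x=X_j+\delta$, the curve therefore misses the second point of the pair by only $O^*(\eta\delta^2)\le\delta^2$.

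So the curve is feasible, and $F\le96+\Phi(\xi)+\eta^2\Psi_\sigma(\xi)$. Lemma 3.3 gives the upper bound.

*Lower bound.* Let $(x,\eta y)$ be feasible with $F\le96+O^*(\eta^2)$. Place the origin of time at a global minimum of $x$, and write $x(0)=-u$. Then $u\ge-\delta^2$. The minimum is interior, so $x'(0)=0$.

The function $(1+2\delta^2)(x+u)$ reaches $2$ on both sides of the origin. Continue it linearly, and write its two halves as $x_0+\xi$ and, with time reversed, $x_0+\xi_-$. The energy of $x$ and the elapsed time contribute to $F$ at least
$$48+\Phi(\xi)-O(\delta^2)\quad\text{and}\quad48+\Phi(\xi_-)-O(\delta^2)$$
on the two sides.

By Lemma 7.2, $\|\xi\|,\|\xi_-\|=O^*(\eta)$, and both sides have length $1+O^*(\eta)$. Thus $x$ is within $O^*(\eta)$ of $x_0(|t|)-u$ in the $C^1$ norm.

The contribution of the left side is also at least
$$\min_{T>0}\big(3(2+u-\delta^2)^2T^{-3}+36T\big)=48\big(1+(u-\delta^2)/2\big)^{1/2}.$$
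Hence $u=O^*(\eta^2)$, and this contribution is at least $48+10|u|-O(\delta^2)$.

It follows that the second site is close to $0$, and that all sites in item 2 lie in $[\frac18..\frac34]$, where $x'\ge c$. Define $\tilde s$ by means of $\xi$ as before. The first site of pair $j$ is $\tilde\tau_j+O(|u|+\delta^2)$, and there $y=Y_j+O(\delta^2/\eta)$.

The two sites of a pair are a distance comparable to $\delta$ apart. By the mean value theorem and Hölder continuity, $y'-\theta_jx'=O^*(\delta^{1/2}/\eta)=O^*(\eta^3)$ at the first of them. So the sites, values and slopes of $y$ differ from those that define $y_\xi$ by
$$O^*(|u|+|u|^{1/2}\|\xi\|+\eta^3)=O^*(|u|+\|\xi\|^2+\eta^3).$$

By monotonicity of $x$, the middle disc of the $k$th cell is met within $O(|u|+\delta^2)$ of the interval $[\tilde s_k^+..\tilde s_k^-]$. At that site, $y\ge L_k(x)-O(\delta^2/\eta)$.

The explicit expression (7.5) is Lipschitz, with constant $O^*(1)$, in the sites, values, slopes and lower bounds that enter it. By Proposition 7.6, there is therefore a $\sigma$ with
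$$\int(y'')^2\ge\Psi_\sigma(\xi)-W^C(|u|+\|\xi\|^2+\eta^3).$$
Since $10|u|\ge\eta^2W^C|u|$, we conclude that
$$F\ge96+\Phi(\xi)+\eta^2\big(\Psi_\sigma(\xi)-W^C\|\xi\|^2\big)-O^*(\eta^5).$$
The function in parentheses satisfies (3.2) with the same $\psi$ and $g_k$. Lemma 3.3 now proves (7.8).

By (7.8) and Proposition 7.6, $F^*\le96+V_0+\gamma^2\eta^4/2$ if and only if some $S(\sigma)$ vanishes. Equation (2.1) turns this into a computable threshold for $E$. □

## 8. Concluding remarks

For the positive tolerance, the local solutions in Theorem 6.4(iii) have distinct sites, and $E>0$. They therefore all satisfy the necessary condition of [K99: Theorem 7.9]. By (6.5), selecting the best of the local solutions constructed in Section 6 amounts to solving a partition problem.

The reductions use data of exponentially fine precision, and the energies they distinguish are exponentially close. They prove NP-hardness in the ordinary sense, not the strong sense. In particular, Theorem 6.4(ii) concerns the sites of a true minimizer and does not exclude the fast computation of a curve of nearly minimal energy. The cases $d=1$, and $m=2$ with zero tolerances, are not covered.
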